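# Forward-Backward Greedy Selection Needs the Cube of the Sparse Eigenvalue

Claude

*Autonomous unpublished manuscript*

***Abstract*—Consider sparse linear regression with $n$ samples, $d$ normalized features, noise level $\sigma$ and sparse eigenvalue $\rho$. The forward-backward greedy algorithm FoBa is known to recover the support when all nonzero squared coefficients exceed a multiple of $\sigma^2\ln d/(n\rho^3)$. We ask two questions:**

- **whether the third power of $\rho$ is necessary;**
- **whether better tuning, or another stepwise rule, can lower it.**

For small $\rho$ and large sparsity $\bar k$, we construct problems whose nonzero squared coefficients are at least of order $\sigma^2\ln d\cdot\min(\bar k,1/\rho)/(n\rho^2)$, and on which FoBa never selects certain true features while it holds at most $s$ features. Here $s\ge\bar k$ is arbitrary, and $d$ and $n/\ln d$ are at least a fixed power of $s/\rho$. The failure holds for all tunings at once. It extends to every stepwise method that starts from the empty set, adds features greedily, and never pays more for a deletion than its largest earlier gain. A matching upper bound determines, up to constants, the worst-case signal strength at which FoBa finds all true features. For $\bar k\ge1/\rho$ the exponent is exactly three, although a polynomial-time method attains exponent two on the same designs.

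***Index Terms*—Feature selection, greedy algorithms, lower bounds, sparse eigenvalue, stepwise regression.**

## I. Introduction

Consider a design $X=[f_1,\dots,f_d]\in R^{n\times d}$ and a response $y=X\bar\beta+\text{noise}$, where $\bar F=\mathrm{supp}(\bar\beta)$ has at most $\bar k$ elements. We wish to find $\bar F$. On $R^n$ we use the inner product $\langle v,w\rangle=v^\top w/n$ and its norm $\|\cdot\|$. Coefficient vectors carry the usual norms $\|\cdot\|_p$. Designs are normalized so that $\|f_j\|=1$. We write

$$\rho(s)=\inf_{0<\|\beta\|_0\le s}\frac{\|X\beta\|^2}{\|\beta\|_2^2},\qquad \beta_{\min}=\min_{j\in\bar F}|\bar\beta_j|,\qquad \tau=\frac{\sigma^2\ln d}{n}.$$

The letters $c$ and $C$ denote small and large positive absolute constants.

Zhang [14] introduced FoBa and proved that it selects features correctly under a lower bound on $\rho(s)$ alone. We use the following case of his Corollary 3.2. Suppose that the noise is independent and $\sigma$-sub-Gaussian, $\rho(s)\ge\rho$, and $134\bar k/\rho^2\le s\le d$. If

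$$\beta_{\min}^2\ge C\tau/\rho^3, \tag{1}$$

then FoBa with stopping parameter $217\tau/\rho$ returns $\bar F$ with probability at least $1-3/d$. The proof of Theorem 3.2 of [14] also shows that the run stays below $s$ features.

That paper describes FoBa as near optimal apart from constants and the dependence on $\rho$. The dependence looks loose. One factor of $1/\rho$ comes only from the choice of stopping parameter, which in practice is tuned. We show that this factor is nevertheless necessary.

The closest earlier results are the following.

- *Other selection methods.* For Gaussian designs with enough samples, exhaustive search succeeds at $\beta_{\min}^2\asymp\tau/\rho$ [13], and this is optimal [6]. Multi-stage convex relaxation succeeds at $\tau/\rho^2$ under an additional condition on upper sparse eigenvalues [16].
- *Bad examples for greedy methods.* Foster, Karloff and Thaler [5] make forward selection choose many irrelevant features. Their example gives a sparsity barrier, linear in the condition number, for several algorithms [1]. Somani et al. [12] give nearly matching bounds on the support size and prediction error of orthogonal matching pursuit. Ke and Wang [9] compute selection errors of forward selection, with and without a final deletion stage, on block designs. We borrow from [5] the idea of leading the algorithm through a long sequence of decoys.
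- *Computational hardness.* Conditional lower bounds for all efficient algorithms, in terms of restricted eigenvalues or condition numbers, appear in [17], [6] and [10]. Bounds of this kind cannot account for (1), since exponent two is attainable in polynomial time (Section IV).

We know of no earlier result showing that a third power is necessary. Our mechanism is selection bias. The signal leads the algorithm through many decoys, none of which is cheap enough to delete. Each decoy has many nearly identical copies, and the greedy rule picks the copy best aligned with the noise. These small biases accumulate until they cancel the true features that remain.

## II. Stepwise Algorithms

For a feature set $F$, let $P_F$ be the projection onto its span and $\hat\beta(F)$ the least squares coefficients. Put $r_F=y-P_Fy$ and $Q(F)=\|r_F\|^2$. There are two customary scores for a candidate $j\notin F$:

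$$A_1(F,j)=\frac{|\langle r_F,f_j\rangle|}{\|f_j\|},\qquad A_2(F,j)=\frac{|\langle r_F,f_j\rangle|}{\|(I-P_F)f_j\|}.$$

Neither changes when features are rescaled, and $A_1\le A_2$. The *gain* of adding $j$ is $Q(F)-Q(F\cup\{j\})=A_2(F,j)^2$. The *cost* of deleting $j\in F$ is $A_2(F-\{j\},j)^2$.

FoBa has parameters $\epsilon>0$ and $\nu\in(0,1)$. Starting from $F=\emptyset$, it repeats two steps.

1. Find a maximizer of $A_1(F,\cdot)$. If its gain is at most $\epsilon$, return $F$. Otherwise add it to $F$, and record the gain as $\delta^{(|F|)}$.
2. While zeroing some coefficient raises the squared error by at most $\nu\delta^{(|F|)}$, remove the feature with the smallest increase and refit.

Our lower bound applies to a wider class.

*Definition 2.1:* A *stepwise run of width $s$* is a sequence of sets of size at most $s$ that starts at $\emptyset$ and uses two kinds of steps. A forward step adds a maximizer of $A_1(F,\cdot)$ or of $A_2(F,\cdot)$. A backward step deletes any feature whose cost is at most the largest gain of an earlier forward step.

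The schedule and the stopping time are unrestricted, and may even depend on $\bar\beta$. Refitting can only lower the cost of a deletion, so the class contains FoBa for all $\epsilon$ and $\nu$. It also contains:

- the least squares versions of the algorithms of [8] and [11];
- orthogonal matching pursuit and forward regression;
- classical stepwise regression [4] with fixed thresholds on the change in $Q$, where the deletion threshold is at most the entry threshold;
- steepest descent on $Q(F)+\lambda|F|$ by single additions and deletions.

## III. The Signal Strength Required by FoBa

Our main result is the following lower bound.

*Theorem 3.1:* There are absolute constants $c,C>0$ with the following property. Let $\sigma>0$, $0<\rho\le c$, $C\le\bar k\le s$, $d\ge(s/\rho)^C$ and $n\ge(s/\rho)^C\ln d$. There exist a normalized design with $\rho(2s)\ge\rho$, a target with $\|\bar\beta\|_0\le\bar k$ and

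$$\beta_{\min}^2\ge c\,\frac{\tau}{\rho^2}\min\Big(\bar k,\frac1\rho\Big),$$

and a nonempty set $H\subset\bar F$ such that the following holds under independent $N(0,\sigma^2)$ noise. With probability at least $1-d^{-c}$, no set in any stepwise run of width $s$ meets $H$. Moreover, every $\beta$ supported on such a set satisfies

$$\|\beta-\bar\beta\|_2^2\ge c\,\bar k\tau/\rho^2,\qquad \|X(\beta-\bar\beta)\|^2\ge c\,\bar k\tau/\rho. \tag{2}$$

The theorem allows $d\gg n$. The features in $H$ are never visited. The failure therefore cannot be repaired by choosing a better point on the path, by thresholding, or by exhaustive search among the selected features.

For $\bar k\ge1/\rho$, the theorem shows that (1) is sharp. It also limits the oracle inequalities of [14]. For a sparse target these give prediction error $O(\sigma^2\bar k/n)$, at fixed confidence, once (1) holds. If the constant in (1) is made small, every model on the path can be worse than this by a factor of order $\rho^{-1}\ln d$.

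The next theorem shows that (2) cannot be strengthened. It also supplies the upper bound on signal strength for $\bar k<1/\rho$. It is a counterpart for FoBa of the bounds for orthogonal matching pursuit in [15] and [12], and it needs no upper eigenvalue condition.

*Theorem 3.2:* Let the noise be independent, centered and $\sigma$-sub-Gaussian with $\sigma>0$. Suppose that $d\ge16$ and that $\rho(s)\ge\rho$ for some $s\ge134\bar k/\rho$. With probability at least $1-3/d$, FoBa with $\epsilon=88\tau$ stays within width $s$ and returns a set $F$ with

$$\|\hat\beta(F)-\bar\beta\|_2^2\le C\bar k\tau/\rho^2,\qquad \|X(\hat\beta(F)-\bar\beta)\|^2\le C\bar k\tau/\rho.$$

In particular, $F\supset\bar F$ if $\beta_{\min}^2>C\bar k\tau/\rho^2$.

Combining the two theorems with (1) determines the threshold.

*Corollary 3.1:* Take parameters as in Theorem 3.1, with $s\ge134\bar k/\rho^2$. Consider all problems with Gaussian noise, $\rho(2s)\ge\rho$ and $\|\bar\beta\|_0\le\bar k$. Call $t$ *sufficient* if there is an $\epsilon$ such that, on every such problem with $\beta_{\min}^2\ge t$, FoBa stays within width $s$ and returns a superset of $\bar F$ with probability at least $1/2$. The infimum of the sufficient $t$ is of order

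$$\frac{\sigma^2\ln d}{n\rho^2}\min\Big(\bar k,\frac1\rho\Big).$$

If $\bar k\ge1/\rho$, the same holds for returning exactly $\bar F$.

Theorem 3.3 of [14] also bounds false positives by false negatives: $|F-\bar F|\le32\rho^{-2}|\bar F-F|$. This exponent is sharp as well, even without noise.

*Theorem 3.3:* Let $0<\rho\le c$ and let $n=d$ be sufficiently large. There are a normalized design with $\rho(d)\ge\rho$ and a response $y=X\bar\beta$ with $\|\bar\beta\|_0\le1/\rho$ such that FoBa with $\epsilon=1/2$ takes no backward step and returns a set with $|\bar F-F|=2$ and $|F-\bar F|\ge c/\rho^2$.

The proofs are in Appendix A.

## IV. FoBa Versus Multi-Stage Methods

The guarantee of [16] has exponent two, but it assumes a bound on upper sparse eigenvalues that we do not have for our designs. To compare methods on the same class, we adapt its idea of shrinking the number of wrong features in stages.

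Start from $F=\emptyset$ and repeat the following round $\lfloor\log_2\bar k\rfloor+1$ times.

1. From the current set, repeat FoBa's forward step with $\epsilon=88\tau$ until its stopping rule applies.
2. Keep only the features whose coefficients exceed $70\sqrt\tau/\rho$ in absolute value.

*Theorem 4.1:* Under the assumptions of Theorem 3.2, if $\beta_{\min}\ge143\sqrt\tau/\rho$, this procedure returns $\bar F$ with probability at least $1-3/d$.

In the range of Corollary 3.1, every method in Definition 2.1 therefore needs a larger $\beta_{\min}^2$ than this procedure, by a factor of order $\min(\bar k,1/\rho)$. The procedure escapes the lower bound because its deletions are not limited by earlier gains.

## V. The Hard Design

We first work in an abstract Euclidean space with unnormalized features. Appendix A transfers the result to $R^n$.

### A. A Chain of Decoys

Fix integers $S\ge100$ and $L\ge100S$. Put $T=S(L+1)$ and $[t]=\{1,\dots,t\}$. For $p\in[S]$, define the *anchor* $a_p=(p-1)(L+1)+1$ and the block $B_p=\{a_p+1,\dots,a_p+L\}$. The elements of $J=\bigcup_pB_p$ are the *decoys*.

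Let $e_1,\dots,e_{T+2}$ be orthonormal and let $e_0=0$. With $\lambda=3/4$, put $q_t=e_t-\lambda e_{t-1}$ for $t\le T$. Define

$$x_{a_1}=q_1,\qquad x_{a_{p+1}}=q_{a_{p+1}}-q_{a_p}+\frac1L\sum_{i\in B_p}q_i,\qquad x_i=q_i-x_{a_p}\quad(i\in B_p). \tag{3}$$

Then $x_t\in e_t+\mathrm{span}(e_1,\dots,e_{t-1})$. Let $y_0=e_1+\dots+e_T$.

Let $u'\in\mathrm{span}(e_1,\dots,e_T)$ be the vector that is orthogonal to the anchors and has inner product $1/S$ with every decoy. Put

$$u=u'+\omega e_{T+1},\qquad \omega=\big(\langle u',y_0\rangle-\|u'\|^2\big)^{1/2}.$$

Lemma B.1 gives $\omega^2\ge0.74L$. The choice of $\omega$ makes $u$ orthogonal to $y_0-u$. Define two *hidden* features by

$$z=y_0-u-4L\sum_px_{a_p},\qquad x_\pm=\frac{z}{40L}\pm e_{T+2}.$$

The vector $u$ is orthogonal to both. The true signal is

$$\bar y=y_0-u=4L\sum_px_{a_p}+20L(x_++x_-). \tag{4}$$

Thus the anchors and the hidden features are the true features. Lemma B.3 gives an absolute constant $c_0\in(0,1]$ such that, for all coefficient vectors $v$ on these $T+2$ features,

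$$\Big\|\sum_jv_jx_j\Big\|^2\ge\frac{c_0}{S}\|v_J\|_2^2+\frac{c_0}{L}\|v_{J^c}\|_2^2. \tag{5}$$

### B. Copies and Noise

Given the parameters of Theorem 3.1, set

$$L=\Big\lfloor\frac{c_0}{13\rho}\Big\rfloor,\qquad S=\min\Big(\bar k-2,\Big\lfloor\frac L{100}\Big\rfloor\Big),\qquad N=\Big\lfloor\frac{\bar k}{S+2}\Big\rfloor,$$

$$D=\lfloor d^{1/600}\rfloor,\qquad \mu=\frac{c_0}S,\qquad M=\frac1{\sqrt{c_0S}}.$$

We choose the constants of the theorem so that $M\le10^{-3}$ and $D$ is large. Note that $\sqrt\mu M=1/S$ and $\sqrt\mu\le M$.

Let $G$ be the Gram matrix of the $T+2$ features, and let $I_J$ be the coordinate projection onto $J$. By (5) there are vectors $x_j^0$ with Gram matrix $G-\mu I_J$. A *component* consists of the true features $x_j^0$, $j\notin J$, and $D$ *copies* of each decoy:

$$x_{i,l}=x_i^0+\sqrt\mu\,w_{i,l}\qquad(i\in J,\ l\in[D]).$$

The $w_{i,l}$ are orthonormal and orthogonal to all $x_j^0$.

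Take $N$ mutually orthogonal components. They contain at most $\bar k(1+LD)\le d/2$ features. Complete the list to $d$ features with orthonormal *null* features, orthogonal to the components.

The response is the sum of the signals (4), formed from the $x_j^0$ in each component, plus noise $\xi\sim N(0,\varsigma^2I)$. Here $\varsigma=M/m_D$, where $m_D$ is the expected maximum of $D$ independent standard normal variables. For large $D$ we have $\sqrt{\ln D}\le m_D\le\sqrt{2\ln D}$, and hence

$$300M^2\le\varsigma^2\ln d\le625M^2. \tag{6}$$

We call this the *ideal problem*. Let $H$ be the set of its $2N$ hidden features.

## VI. Discussion

Under a lower sparse eigenvalue bound alone, the exponent three in FoBa's signal condition and the exponent two in its false positive bound are both exact. The lower bound on signal strength holds for the whole class of Definition 2.1.

The result has limits. The constants are far from practical, and the theorem concerns the worst case. The designs contain many nearly equal columns, which [14] permits; we do not know the exponent when upper sparse eigenvalues are bounded. Exchange steps and nonempty starting sets are not covered.

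Finally, the proof uses the fact that the forward step resolves near ties in favor of the noise. Whether a randomized forward step allows FoBa to attain exponent two is open.

## Appendix A: Proofs of Theorems

We begin with an outline. If the response were $y_0$, a stepwise run would add $1,\dots,T$ in order, could delete only its latest addition, and would end with zero residual (Lemma B.2). The signal differs from $y_0$ by $u$. Choosing the best copy of a decoy raises its inner product with the response by about $\sqrt\mu M=1/S$, and these shifts together supply $u$. The algorithm therefore sees $y_0$ up to small errors. At the end of the chain, the hidden features score below pure noise (Lemma C.1). Both upper bounds follow from Lemma C.2.

### A. Proof of Theorem 3.1

Normalize the features of the ideal problem, and let $\Sigma$ be their Gram matrix.

Take coefficients $v$ on one unnormalized component, and let $\bar v$ be obtained by summing over the copies of each decoy. The corresponding combination has squared norm

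$$\bar v^\top(G-\mu I_J)\bar v+\mu\sum_{i,l}v_{i,l}^2\ge\frac{c_0}L\|v\|_2^2$$

by (5). All feature norms lie in $[1,2.5]$ by Lemma B.2. Hence $\lambda_{\min}(\Sigma)\ge c_0/(6.25L)\ge2\rho$. The target $\beta^*$ for the normalized features has at most $\bar k$ nonzero entries, all in $[4L,50L]$.

The vector of inner products of these features with the response is $\gamma=\Sigma\beta^*+g$, where $g\sim N(0,\varsigma^2\Sigma)$. Scores depend only on $(\Sigma,\gamma)$:

$$A_1(F,j)=|\gamma_j-\Sigma_{jF}\Sigma_{FF}^{-1}\gamma_F|,\qquad A_2(F,j)=\frac{A_1(F,j)}{(1-\Sigma_{jF}\Sigma_{FF}^{-1}\Sigma_{Fj})^{1/2}}. \tag{7}$$

By rescaling the response, we may assume that $\sigma^2/n=\varsigma^2$. Then (6) gives $\tau\le625/(c_0S)$.

Let $Z$ have $n$ independent $N(0,\Sigma)$ rows, and let $y=Z\beta^*+\xi'$ with independent noise $\xi'\sim N(0,\sigma^2I_n)$. Conditioning on $\xi'$ shows that

$$Z^\top\xi'/n=\chi g,\qquad \chi=\|\xi'\|/\sigma,\qquad g\sim N(0,\varsigma^2\Sigma).$$

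We use this $g$ in $\gamma$.

Put $\kappa=\sqrt{\ln d/n}$. Bernstein's inequality and the Gaussian tail bound show that, with probability $1-O(1/d)$:

- all entries of $Z^\top Z/n-\Sigma$ are $O(\kappa)$;
- $|\chi-1|=O(\kappa)$;
- $\|g\|_\infty\le2\varsigma\sqrt{\ln d}\le1$.

Let $X$ be $Z$ with normalized columns, and rescale $\beta^*$ coordinatewise to $\bar\beta$ so that $X\bar\beta=Z\beta^*$. On this event, $X^\top X/n$ and $X^\top y/n$ differ entrywise from $\Sigma$ and $\gamma$ by $O(\kappa)$ and $O(\kappa sL)$, respectively. Also $\|\gamma\|_\infty=O(sL)$.

For large $C$, all principal submatrices of order at most $2s$ have smallest eigenvalue at least $\rho$ along the segment from $\Sigma$ to $X^\top X/n$. In particular, $\rho(2s)\ge\rho$.

For $|F|\le s$, the inverses in (7) then have norm at most $1/\rho$, and the denominator is at least $\sqrt\rho$. Differentiate the expressions in (7), without the absolute value, along the segment joining the two pairs. Every score changes by at most $\kappa(s/\rho)^{C'}$ for an absolute constant $C'$. For large $C$ this is at most $\theta/2$, where $\theta=L^{-2}$.

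Every stepwise run of width $s$ for $(X,y)$ is therefore an approximate run for $(\Sigma,\gamma)$ in the sense of Lemma C.1. So with probability at least $1-d^{-c}$ over $(Z,\xi')$, the bounds above hold and all these runs avoid $H$. By averaging, there is a fixed $Z$ for which the same is true with this probability over $\xi'$.

For this $Z$ we have $\beta_{\min}^2\ge L^2\ge c\tau SL^2$. This is the claimed bound, since $L\asymp1/\rho$ and $S\asymp\min(\bar k,1/\rho)$.

Finally, $NS\ge\bar k/4$. Any $\beta$ that vanishes on $H$ thus has $\|\beta-\bar\beta\|_2^2\ge2N\beta_{\min}^2\ge c\bar k\tau/\rho^2$. The second bound in (2) follows from $\rho(2s)\ge\rho$. ∎

### B. Proof of Theorem 3.2

Apply Lemma C.2(i) and the last bound in (12). The triangle inequality gives the prediction bound. The coefficient bound follows because $|F\cup\bar F|\le s$. ∎

### C. Proof of Theorem 3.3

Use the chain of Section V-A with $L=\lfloor c_0/(13\rho)\rfloor$ and $S=\lfloor L/100\rfloor$, but take $u'=0$ and $\omega=\sqrt L$. The proofs of Lemmas B.2 and B.3 use only the bounds (10) on $u$, which still hold. Normalize the features, append orthogonal ones, and embed them isometrically in $R^n$. Then $\rho(d)\ge\rho$.

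Take the response $\bar y=y_0-\sqrt Le_{T+1}$. For $F\subset[T]$, the scores of the features in $[T]$ are the same as for $y_0$. The inner product of the residual with $z$ changes by $L$. By (11), the hidden scores at every prefix are still at most $1/4$, which is all that the proof of Lemma B.2(a) needs.

Hence FoBa adds $1,\dots,T$ in order, each with gain $1$. Every deletion costs at least $1>\nu$, so none occurs. At $F=[T]$, all scores are at most $1/40$, and FoBa stops. It has selected $SL\ge c/\rho^2$ decoys and missed the two hidden features. ∎

### D. Proof of Theorem 4.1

Work on the event (12), and put $\vartheta=70\sqrt\tau/\rho$. Then $|\beta^o_j|\ge2\vartheta$ for $j\in\bar F$, where $\beta^o=\hat\beta(\bar F)$.

Suppose that a round starts with $|F\triangle\bar F|\le k_0$, where $1\le k_0\le\bar k$. By Lemma C.2(ii), its forward phase ends with coefficients $\beta$ such that $\|\beta-\beta^o\|_2^2\le2300k_0\tau/\rho^2$.

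Every feature misclassified by the threshold has $|\beta_j-\beta^o_j|\ge\vartheta$. There are therefore at most $2300k_0/4900<k_0/2$ of them. The error count reaches zero within the stated number of rounds. Taking $k_0=1$ shows that it stays zero. ∎

## Appendix B: Properties of the Chain

For $t\le T$, write $e_t=\sum_{j\le t}U_{jt}x_j$. Then $y_0=\sum_jb_jx_j$ with $b_j=\sum_tU_{jt}$.

*Lemma B.1:* For a decoy $i$, any sum of entries $U_{it}$ over distinct $t$ has absolute value at most $4$, and $b_i\ge0.96$. For an anchor, $|b_{a_p}-4L|\le8$. Moreover, $\|u'\|^2\le0.22L$ and $0.96L\le\langle u',y_0\rangle\le4L$.

*Proof:* From (3), by induction on $p$,

$$q_i=x_i+x_{a_p}\quad(i\in B_p),\qquad q_{a_p}=x_{a_p}-\frac1L\sum_{i\in J,\ i<a_p}x_i.$$

Hence $\sum_t\pi_tq_t=\sum_tv_tx_t$, where

$$v_i=\pi_i-\frac1L\sum_{p:\,a_p>i}\pi_{a_p}\quad(i\in J),\qquad v_{a_p}=\pi_{a_p}+\sum_{i\in B_p}\pi_i. \tag{8}$$

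Since $e_t=\sum_{j\le t}\lambda^{t-j}q_j$, we obtain, for $t\ge i$ and $t\ge a_p$ respectively,

$$U_{it}=\lambda^{t-i}-\frac1L\sum_{p:\,i<a_p\le t}\lambda^{t-a_p},\qquad U_{a_p,t}=\sum_{j=a_p}^{\min(t,a_p+L)}\lambda^{t-j}. \tag{9}$$

Summed over all $t$, the first term of $U_{it}$ lies in $[1,4]$, and the subtracted term lies in $[0,4S/L]\subset[0,0.04]$. This proves the claims for decoys. For anchors,

$$b_{a_p}=\sum_{j=a_p}^{a_p+L}4(1-\lambda^{T-j+1})\in[4L-8,4L+4].$$

Next, $\langle u',q_i\rangle=1/S$ for decoys, and $\langle u',q_{a_p}\rangle=-(p-1)/S$. The map $e_t\mapsto q_t$ has singular values in $[1/4,7/4]$. Therefore

$$\|u'\|^2\le16\sum_t\langle u',q_t\rangle^2\le16(L/S+S/3)\le0.22L.$$

Finally, $\langle u',y_0\rangle=S^{-1}\sum_{i\in J}b_i\in[0.96L,4L]$. ∎

Let $r_t=e_t+\dots+e_T$. Then $\langle r_t,u\rangle=S^{-1}\sum_{i\in J}\sum_{m\ge t}U_{im}$. The lemma gives

$$\omega^2\ge0.74L,\qquad \|u'\|\le\omega,\qquad \|u\|^2\le4L,\qquad |\langle r_t,u\rangle|\le4L. \tag{10}$$

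The next lemma shows that the chain is followed with a fixed margin.

*Lemma B.2:* All $T+2$ features have norms in $[1,2.5]$. For the response $y_0$, the following hold.

(a) If $F=[t-1]$ with $1\le t\le T$, then $\langle r_F,x_t\rangle=A_2(F,t)=1$ and $A_1(F,t)\ge0.4$. Under either score, $t$ exceeds every other candidate by at least $0.07$.

(b) If $F=[T]$, both hidden features have score zero.

(c) If $j<t\le T$, then $A_2([t]-\{j\},j)\ge5/4$.

*Proof:* We start with the norms. We have $\|q_1\|=1$, $\|q_t\|=5/4$ for $t\ge2$, and $\langle q_t,q_{t+1}\rangle=-3/4$. All other pairs are orthogonal. The average in (3) has norm $\sqrt{L+24}/(4L)<0.003$.

With that average omitted, an anchor other than $x_1$ has squared norm in $[41/16,50/16]$, and a decoy has squared norm in $[41/16,99/16]$. So $\|x_1\|=1$ and $\|x_j\|\ge1.59$ for $2\le j\le T$. Anchors have norm at most $1.78$, and decoys at most $2.5$.

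Summing (3) gives

$$\sum_px_{a_p}=q_{a_S}+\frac1L\sum_{i\in J,\ i<a_S}q_i.$$

Thus $\|z\|\le\sqrt T+2\sqrt L+5L+7\sqrt{SL}\le6L$, and $1\le\|x_\pm\|\le1.02$.

(a) The residual is $r_t$. Its inner product with $q_j$ is $0$, $1$ or $1/4$ according as $j<t$, $j=t$ or $j>t$. Hence

$$\langle r_t,x_{a_{p+1}}\rangle\ \begin{cases}=1/4,&t<a_p,\\ =-1/2,&t=a_p,\\ \in[1/4,0.51],&t\in B_p.\end{cases}$$

For every anchor, the inner product is $1$ when $t$ equals its index and $0$ afterwards. For a decoy $i\in B_p$ with $i>t$, we have $\langle r_t,x_i\rangle=1/4-\langle r_t,x_{a_p}\rangle$.

Consequently, for $t<j\le T$, the quantity $|\langle r_t,x_j\rangle|$ is at most $0.51$ if $t$ is a decoy, and at most $3/4$ if $t$ is an anchor.

For the hidden features, counting indices gives

$$\langle r_t,y_0\rangle-4\sum_{i\in J,\ i<a_S}\langle r_t,q_i\rangle\in[-3,S+L].$$

Together with $4L\langle r_t,q_{a_S}\rangle\in[0,4L]$ and (10), this yields

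$$|\langle r_t,z\rangle|\le9L. \tag{11}$$

Every candidate is at distance at least $1$ from the span of $F$, with equality for $x_t$. So the hidden scores are at most $1/4$. Under $A_2$, the feature $t$ scores $1$ and all others score at most $3/4$.

Under $A_1$ there are two cases. A decoy $t$ scores at least $1/2.5=0.4$, against at most $0.51/1.59<0.33$. An anchor $t$ scores at least $1/1.78>0.56$, against at most $0.75/1.59<0.48$.

(b) The residual is zero.

(c) The vector $\sum_{m=j}^tU_{jm}e_m$ lies in the span of $[t]$ and is orthogonal to every feature of $[t]-\{j\}$. Therefore

$$A_2([t]-\{j\},j)=\Big|\sum_{m=j}^tU_{jm}\Big|\Big/\Big(\sum_{m=j}^tU_{jm}^2\Big)^{1/2}.$$

Let $j$ be a decoy. By (9), the sequence $(U_{jm})$ is within $\ell_1$ distance $0.04$ of $h=(1,\lambda,\dots,\lambda^{t-j})$. We have $\|h\|_2\ge5/4$ and

$$\frac{\|h\|_1^2}{\|h\|_2^2}=7\,\frac{1-\lambda^{t-j+1}}{1+\lambda^{t-j+1}}\ge\frac{49}{25}.$$

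The ratio is thus at least $(1.4\|h\|_2-0.04)/(\|h\|_2+0.04)>5/4$.

Let $j$ be an anchor. The entries are nonnegative, begin with $1$ and $7/4$, and satisfy $U_{j,m+1}\le1+\lambda U_{jm}$. Their maximum $V$ is at least $7/4$, and the entry before it is at least $(V-1)/\lambda\ge4V/7$. The squared ratio is at least $\sum_mU_{jm}/V\ge11/7>25/16$. ∎

*Lemma B.3:* Inequality (5) holds with an absolute constant $c_0$.

*Proof:* Let $f=\sum_jv_jx_j$ have norm $1$, and put $\alpha=(v_++v_-)/(40L)$. The last two coordinates of $f$ are $-\alpha\omega$ and $v_+-v_-$. Hence $|\alpha|\le1/\omega=O(L^{-1/2})$ and $|v_\pm|=O(\sqrt L)$.

Let $\Pi$ project onto the first $T$ coordinates. Then $\Pi f+\alpha u'=\sum_{t\le T}v'_tx_t$, where

$$v'_i=v_i+\alpha b_i\quad(i\in J),\qquad v'_{a_p}=v_{a_p}+\alpha(b_{a_p}-4L).$$

This vector has norm at most $2$, so its coefficients $\pi$ in the basis $(q_t)$ satisfy $\|\pi\|_2\le8$. By (8), the decoy part of $v'$ has norm at most $8(1+S/\sqrt L)=O(\sqrt S)$. The anchor part has norm at most $8\sqrt{L+1}$.

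By Lemma B.1, the corresponding parts of $v-v'$ have norms at most $4|\alpha|\sqrt{SL}=O(\sqrt S)$ and $8|\alpha|\sqrt S=O(1)$. Thus $\|v_J\|_2^2=O(S)$ and $\|v_{J^c}\|_2^2=O(L)$. ∎

## Appendix C: Effects of the Noise

Let $\theta=L^{-2}$, so that $\theta\le M$. An *approximate run* is defined as in Definition 2.1, with two relaxations. A forward step may add any feature whose score is within $\theta$ of the maximum. A backward step may delete $j$ whenever $A_2(F-\{j\},j)$ is at most $\theta$ plus the largest $A_2$ score of an earlier forward step.

*Lemma C.1:* In the ideal problem, with probability at least $1-d^{-c}$, no approximate run of width $s$ meets $H$.

*Proof:* **Reduction to the chain.** In one component, put $\xi_{i,l}=\langle\xi,w_{i,l}\rangle$ and $M_i=\max_l\xi_{i,l}$. Then $\mathbf EM_i=M$. Let $\xi_0$ be the projection of $\xi$ onto the span of the $x_j^0$.

Choose one copy $l(i)$ of each decoy, and identify $w_{i,l(i)}$ with a fixed orthonormal vector $w_i$. The true features and the chosen copies then become a fixed family with Gram matrix $G$. We identify this family with the features of Section V-A.

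The vector $M\sum_iw_i$ has inner product $1/S$ with each decoy and $0$ with each true feature. Its projection onto their span is therefore $u$. By (4), up to a vector orthogonal to this span, the response is

$$y_0+\zeta+\sum_i(\xi_{i,l(i)}-M_i)w_i,\qquad \zeta=\xi_0+\sum_i(M_i-M)w_i.$$

The vector $\zeta$ does not depend on the choice of copies.

**A good event.** Each score for adding a feature to a prefix $[t]$, or deleting one from it, has the form $|\langle\phi,y\rangle|$. Here $\phi$ is a fixed vector of norm at most $1$ in the span of the features involved. Let $\Phi$ consist of these vectors and the vectors $P_{[t]}w_i$. Then $|\Phi|=O(T^2)$.

We require the following, in every component where applicable.

1. $|\langle\phi,\zeta\rangle|\le M$ for all $\phi\in\Phi$.
2. $|\xi_{i,l}|\le2M$ for all $i$ and $l$.
3. Every null feature $f$ has $|\langle\xi,f\rangle|\le50M$, and more than $s$ of them have $|\langle\xi,f\rangle|\ge12M$.

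The maximum is a $1$-Lipschitz function, so $M_i-M$ is $\varsigma$-sub-Gaussian by Gaussian concentration [3, Theorem 5.5]. These variables and $\xi_0$ are independent. Hence $\langle\phi,\zeta\rangle$ is also $\varsigma$-sub-Gaussian.

Since $M/\varsigma\ge\sqrt{\ln D}$, condition 1 fails with probability $O(NT^2D^{-1/2})$. Condition 2 fails with probability $O(NSL/D)$.

By (6), $50M\ge2\varsigma\sqrt{\ln d}$ and $12M\le\varsigma\sqrt{(\ln d)/2}$. So the first part of condition 3 fails with probability at most $2/d$. There are at least $d/2$ null features, and each independently reaches $12M$ with probability at least $d^{-1/3}$. Since $s\le\sqrt d$, Chebyshev's inequality bounds the failure probability of the second part by $O(d^{-2/3})$.

For $d\ge(s/\rho)^C$ with $C$ large, the total is at most $d^{-c}$. Assume from now on that conditions 1–3 hold.

**Scores at regular sets.** Call a copy *good* if $\xi_{i,l}\ge M_i-M/\sqrt{SL}$. Call $F$ *regular* if its part in each component consists of the anchors of some prefix $[t]$ and exactly one good copy of each decoy in $[t]$. The prefix may depend on the component, and $F$ may contain any null features. Regular sets avoid $H$.

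Fix a regular $F$ and a component with prefix $[t]$. Since the components are orthogonal, scores in this component do not depend on the others.

Consider the score for deleting a selected feature, for adding a hidden feature, or for adding any feature whose index is beyond $t$. Its signed value $\langle\phi,y\rangle$ differs from $\langle\phi,y_0\rangle$ by at most $6M$. Indeed, $\zeta$ contributes at most $M$, the selected good copies together contribute at most $M$, and the candidate's own copy contributes at most $4M$. All other $w_i$ are orthogonal to $\phi$.

The remaining candidates are extra copies $x_{i,l'}$ of a decoy whose copy $x_{i,l}$ is already selected. Since $r_F\perp x_{i,l}$,

$$\langle r_F,x_{i,l'}\rangle=\sqrt\mu\,\big(\xi_{i,l'}-\xi_{i,l}+\langle P_Fy,w_{i,l}\rangle\big).$$

The coefficient of $x_i$ in $P_{[t]}y_0$ has absolute value at most $4$ by Lemma B.1. Using $\phi=P_{[t]}w_i$, we get $|\langle P_Fy,w_{i,l}\rangle|\le4\sqrt\mu+2M\le6M$. The extra copy is at distance at least $\sqrt\mu$ from the span of $F$. Both of its scores are therefore at most $10M$.

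**Induction along the run.** We show that all sets are regular and that all forward steps have $A_2\le1+6M$. The empty set is regular. Adding a null feature preserves both claims.

Suppose that a forward step adds a feature in a component with prefix $[t]$. If $t=T$, every candidate in this component scores at most $10M$, by Lemma B.2(b) and the bounds above. Some unselected null feature scores at least $12M>10M+\theta$. So this case cannot occur.

If $t<T$, Lemma B.2(a) shows that the added feature has index $i=t+1$, because $0.07-12M>\theta$ and $0.4-16M>\theta$. Its $A_2$ score is at most $1+6M$.

If $i$ is a decoy, we must also check that the chosen copy is good. Under either score, all copies have the same denominator, which is at most $2.5$. Their inner products with $r_F$ are positive and equal to a common number plus $\sqrt\mu\,\xi_{i,l}$. The chosen copy therefore satisfies

$$\sqrt\mu\,(M_i-\xi_{i,l})\le2.5\theta\le S^{-3/2}L^{-1/2}=\sqrt\mu\,M/\sqrt{SL},$$

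and it is good.

Finally, a backward step requires a deletion score of at most $1+6M+\theta<5/4-6M$. By Lemma B.2(c), the deleted feature is either null or the last one of its prefix. In both cases the new set is regular. ∎

We turn to the upper bounds, under the assumptions of Theorem 3.2. Let $\beta^o=\hat\beta(\bar F)$. Lemmas C.4, C.5 and C.2 of [14], each applied with failure probability $1/d$, show that with probability at least $1-3/d$,

$$\begin{gathered}\|P_{F\cup\bar F}\,r_{\bar F}\|^2\le11\tau|F-\bar F|\quad\text{for all }F,\\ \|\beta^o-\bar\beta\|_\infty^2\le6\tau/\rho,\qquad \|X(\beta^o-\bar\beta)\|^2\le11\bar k\tau.\end{gathered} \tag{12}$$

The next lemma combines the usual $\ell_1$ bound on greedy progress, as in [2], with Hardy's inequality.

*Lemma C.2:* Assume (12), and let $\epsilon=88\tau$. Consider either of the following:

(i) FoBa, with $F_0=\emptyset$ and $k_0=\bar k$;

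(ii) FoBa's forward steps alone, started at a set $F_0$ with $|F_0\triangle\bar F|\le k_0$, where $1\le k_0\le\bar k$.

Then every set visited has $|F\cup\bar F|\le s$, and the final set satisfies $\|X(\hat\beta(F)-\beta^o)\|^2\le2300k_0\tau/\rho$.

*Proof:* Put $K=\lceil131k_0/\rho\rceil$, $E=11\tau(k_0+K)$ and $W=\bar F-F_0$. Every visited set of size at most $|F_0|+K$ has

$$\bar F-F\subset W,\qquad |F-\bar F|\le k_0+K,\qquad |F\cup\bar F|\le s.$$

For such a set, write $\Delta=\hat\beta(F)-\beta^o$, $R=Q(F)-Q(\bar F)$ and $g=\max_j|\langle r_F,f_j\rangle|$.

By (12), $|\langle r_{\bar F},X\Delta\rangle|\le\sqrt E\|X\Delta\|$. Since $R=\|X\Delta\|^2-2\langle r_{\bar F},X\Delta\rangle$, we obtain the first two of the bounds

$$R\ge-E,\qquad \|X\Delta\|^2\le2R+4E,\qquad R\le-2\langle r_F,X\Delta\rangle\le2g\|\beta^o_{\bar F-F}\|_1. \tag{13}$$

The third uses $r_{\bar F}=r_F+X\Delta$ and the fact that $r_F$ is orthogonal to the selected features.

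Suppose that the size reaches $|F_0|+K$. At the first such time, let $F_k$ be the most recent set of size $|F_0|+k$, with associated values $R_k$ and $g_k$. We claim that

$$R_k-R_{k+1}\ge\max(\epsilon,g_k^2)\qquad(0\le k<K).$$

In case (ii) this is immediate. In case (i), the most recent forward step from size $k$ began at $F_k$, so $\delta^{(k+1)}\ge\max(\epsilon,g_k^2)$. Moreover, FoBa maintains $Q(F_k)\le Q(F_{k-1})-\delta^{(k)}$ at every size up to the current one. To see this, note that a deletion at size $k$ produces a set with error at most $Q(F_{k-1})-(1-\nu)\delta^{(k)}$. This set replaces $F_{k-1}$ and has smaller error. The claim follows.

Define a nonincreasing step function $\psi$ on $(0,\infty)$ as follows. For each $j\in W$ with $\beta_j^o\ne0$, it takes the value $1/|\beta^o_j|$ on an interval of length $(\beta^o_j)^2$. It is zero afterwards.

The average $h(v)=v^{-1}\int_0^v\psi$ is nonincreasing. Hardy's inequality [7, Theorem 327] gives $\int h^2\le4\int\psi^2\le4k_0$. Also, if $V\subset W$ and $\|\beta^o_V\|_2^2\le v$, then $\|\beta^o_V\|_1\le vh(v)$.

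Put $v_k=6R_k/\rho$, and consider a step with $R_{k+1}\ge E$. The second bound in (13) gives $\|\beta^o_{\bar F-F_k}\|_2^2\le v_k$. The third then gives $g_kh(v_k)\ge\rho/12$. Hence

$$\int_{v_{k+1}}^{v_k}h^2\ge\frac6\rho\,g_k^2h(v_k)^2\ge\frac\rho{24}.$$

There are therefore at most $96k_0/\rho$ such steps. At most one step has $R_k\ge E>R_{k+1}$. At most $2E/\epsilon=(k_0+K)/4$ steps have $R_k<E$. Adding these counts gives $K\le130k_0/\rho$, a contradiction.

The run terminates; for FoBa this is [14, Proposition 3.1]. At termination $g^2\le\epsilon$, so

$$\|X\Delta\|^2=\langle r_{\bar F}-r_F,X\Delta\rangle\le\sqrt E\|X\Delta\|+\sqrt{\epsilon k_0}\,\|\Delta\|_2.$$

Using $\|\Delta\|_2\le\|X\Delta\|/\sqrt\rho$, we conclude that

$$\|X\Delta\|^2\le11\big(\sqrt{133}+\sqrt8\big)^2k_0\tau/\rho\le2300k_0\tau/\rho.\qquad∎$$
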